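# Approximate Optimality of Power Control and Network Coding for Robust Minimum Cost Multicast in Noncoherent Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We compare layered multicast, built from power control, time sharing, SINR-threshold reception and network coding, with the best possible code. The network has $n$ nodes, arbitrary path gains, and Rayleigh block fading of coherence time $\tau$ that no node knows in advance. Suppose communication must tolerate an input-dependent error of relative size $\varepsilon$ in each received covariance. We prove that layering then attains the optimal multicast rate, at the same average node powers, within a factor $O(\tau^2\varepsilon^{-2}L^3)$, where $L$ is logarithmic in the problem parameters. For symmetric gains and a total power budget, the result extends to multiple unicast, and one linear program approximates the multicast rate at every power level. Without model error and with $\tau=1$, the worst-case loss of layering is $\sqrt n$ up to logarithmic factors. In that exact model, a different linear program gives the low-power capacity within polylogarithmic factors for every planar placement with path loss exponent at least 3.**

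## I. Introduction

Network coding [1] turns minimum-cost multicast over fixed links into a convex problem, even when one transmission reaches several neighbors [2], [3]. Xi and Yeh [4] carry this approach to interference-limited networks. They let link capacities depend on the signal-to-interference-plus-noise ratio (SINR) and optimize powers jointly with coding subgraphs. Two questions remain. First, is the optimum of such a layered design close to the minimum cost over all codes? Second, can it be computed for realistic link rates? The convexity condition $xC''(x)+C'(x)\le0$ of [4] fails for $C(x)=\ln(1+x)$.

Layering is optimal over independent point-to-point channels [5]. For static Gaussian networks, capacity is known within $O(n)$ bits [6], but it is uncomputable in general [7]. When the fading is known, cooperation can beat multihop transmission polynomially [8], and layered schemes that use interference alignment approach the cut-set bound [9]. The work in [10] approximates capacity regions of randomly placed networks by a tree. For unknown fading, Lapidoth [11] finds the high-SNR growth of capacity for a fixed topology, and Lozano et al. [12] show that the benefit of cooperation saturates in large cellular systems. Jain et al. [13] give a general lower bound on multicast energy and nearly match it for broadcast in random and regular networks. None of these results compares the SINR model with arbitrary codes on an arbitrary gain matrix at finite power.

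As for the second question, power control with Shannon rates is NP-hard [14]. A spanning tree can be scheduled in $O(\log n)$ slots in the plane [15], but that result uses geometry and does not minimize energy.

In this work, we answer both questions approximately for noncoherent fading. We bound the information across every cut by a sum of SINR-based link rates, and we convert the bound into a schedule. Our main result, Theorem 2, states that for fixed coherence time and fixed model tolerance, no code beats layering by more than a polylogarithmic factor, whatever the gains. Layering here means the architecture of [4] with time sharing and overhearing added. For symmetric gains and total power cost, Theorem 3 treats multiple sessions, and Theorem 4 approximates the single-session layered optimum by a linear program.

The tolerance assumption cannot be dropped. In the exact model with $\tau=1$, receivers that pool very weak observations can gain a factor of order $\sqrt n$. Theorem 5 accounts for this gain at low power in planar networks with path loss exponent $\alpha\ge3$. For $\alpha\ge4$, it also covers receivers that know their fading, as in the converse of [13].

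## II. Problem Formulation

Let $\mathcal N$ be a set of $n\ge2$ nodes. Let $g_{ij}\ge0$ be the path gain from $i$ to $j$ divided by the noise power at $j$. The entry $g_{jj}$ models self-interference. In each block of $\tau$ symbols, node $i$ sends $X_i\in\mathbb C^\tau$ and node $j$ receives

$$Y_j=\sum_i\sqrt{g_{ij}}\,h_{ij}X_i+Z_j .$$

The scalars $h_{ij}$ and the entries of $Z_j$ are independent $\mathcal{CN}(0,1)$, drawn afresh in each block. Nodes know the gains but are not told the $h_{ij}$. A node's input may depend arbitrarily on its own messages and on the blocks it received earlier.

Write $p_i=\|X_i\|^2/\tau$. Given the inputs, the $Y_j$ are independent centered Gaussian vectors, with covariance and average power

$$K_j=I+\sum_i g_{ij}X_iX_i^*,\qquad T_j=1+\sum_i g_{ij}p_i .$$

Fix $0<\varepsilon\le1/8$. An *$\varepsilon$-perturbation* is a block-memoryless channel that uses, in place of the $K_j$, positive semidefinite matrices $K_j'$ satisfying the operator norm bound

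$$\|K_j'-K_j\|\le\varepsilon T_j. \tag{1}$$

The collection $(K_j')$ may be random and may depend on all current inputs. For $\tau=1$, condition (1) says that each received variance is correct within a factor $1\pm\varepsilon$. This is a network analogue of the noise uncertainty in [16].

Session $m$ has source $s(m)$, receiver set $\mathcal W(m)$ and rate $r_m>0$ nats per symbol. Rates are *robustly achievable* with powers $\boldsymbol P=(P_i)$ if, on every $\varepsilon$-perturbation, they are achievable with vanishing error and expected average power at most $P_i$ at node $i$. Our converses allow the code to depend on the perturbation. Our robust schemes use one code for all perturbations.

We now describe the layered architecture. Under a power vector $\boldsymbol q$, node $j\ne i$ *captures* $i$ if

$$g_{ij}q_i\ge4\Big(1+\sum_{k\ne i}g_{kj}q_k\Big). \tag{2}$$

Node $i$ then has a unit-rate hyperarc to the set $J_i(\boldsymbol q)$ of nodes that capture it. Since $\ln(1+4)>1$, this is conservative relative to Shannon link rates. A *schedule* is a probability distribution of $\boldsymbol q$. Its capacity across $S\subset\mathcal N$ is

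$$z(S)=\sum_{i\in S}\Pr\{J_i(\boldsymbol q)\not\subseteq S\}.$$

For a single session $(s,\mathcal W)$, call $S$ a *multicast cut* if $s\in S$ and $\mathcal W\not\subseteq S$. By [1], the best layered rate is

$$\Phi(\boldsymbol P)=\sup_{\mathbb E\boldsymbol q\le\boldsymbol P}\ \min_{S\text{ multicast cut}}z(S). \tag{3}$$

A scalar argument $P$ denotes a budget on total power. We compare rates at equal powers, so the comparison applies to any nondecreasing cost of the average powers. The letters $c,C$ denote positive constants whose values may change.

## III. Power Shares and Cut-Set Conditions

Let $r(S)$ be the total rate of sessions with source in $S$ and some receiver outside $S$. The cut-set theorem [17, Ch. 18] implies that achievable rates admit one input distribution, with $\mathbb E\boldsymbol p\le\boldsymbol P$, such that

$$\tfrac34\,r(S)\le I_S\triangleq\tfrac1\tau I(X_S;Y_{S^c}\mid X_{S^c})\quad\text{for all }S. \tag{4}$$

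To relate $I_S$ to link quantities, define the *power shares*

$$\sigma_{ij}=\frac{g_{ij}p_i}{T_j}=\frac{SINR_{ij}}{1+SINR_{ij}}\le\ln(1+SINR_{ij}),$$

and the cut functions

$$f_S=\sum_{i\in S}\max_{j\notin S}\sigma_{ij},\qquad \hat f_S=\sum_{i\in S}\Big(\sum_{j\notin S}\sigma_{ij}^2\Big)^{1/2}.$$

Fix $\rho\in(0,1]$ and put

$$\Gamma=1+\max_j\sum_i g_{ij}P_i,\qquad L=\ln\frac{n\tau\ln(e\Gamma)}{\varepsilon\rho}. \tag{5}$$

For statements about the unperturbed channel, take $\varepsilon=1/8$ in (5).

We shall summarize the effect of $S$ on $S^c$ by a short list. Let $T^*=\max_jT_j$ and $U=\ln(eT^*)$. If $\mathbb E\boldsymbol p\le\boldsymbol P$, Jensen's inequality gives $\mathbb EU\le\ln(en\Gamma)\le\rho e^L/8$.

*Lemma 1:* Assume $\mathbb E\boldsymbol p\le\boldsymbol P$ and fix $a\ge1$. Let $\Psi$ be a random finite list of pairs $(\omega,k)$, where $\omega$ lies in an alphabet of size at most $e^{a\tau L}$ and $k$ is an integer with $|k|\le e^{aL}U$. If $\mathbb E[\,|\Psi|\mid X]\le\mu(X)\le e^{aL}$, then

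$$H(\Psi)\le C_a\tau L\,\mathbb E\mu+\rho/8 .$$

*Proof:* Put $\lambda=(a+2)L$. Give an entry the weight $e^{-\lambda-a\tau L}(|k|+3)^{-2}$, and give a list the product of its entries' weights. Since $\sum_k(|k|+3)^{-2}<1$, all lists together weigh at most $(1-e^{-\lambda})^{-1}$. Gibbs' inequality yields

$$H(\Psi)\le2e^{-\lambda}+\mathbb E\sum_{(\omega,k)\in\Psi}\big[\lambda+a\tau L+2\ln(|k|+3)\big].$$

Now $\ln(|k|+3)\le\ln4+aL+\ln U$, and $\ln U\le\lambda+e^{-\lambda}U$. The terms not bounded by a multiple of $\tau L\,\mathbb E\mu$ total at most $2e^{-\lambda}(1+e^{aL}\mathbb EU)\le\rho/8$. ∎

*Theorem 1:* Fix the gains, $\boldsymbol P$ and $\rho$.

(a) There is an $\varepsilon$-perturbation on which, for every $S$ and every input distribution with $\mathbb E\boldsymbol p\le\boldsymbol P$,

$$I_S\le C\tau^2\varepsilon^{-2}L^2\,\mathbb Ef_S+\rho/4 .$$

(b) On the unperturbed channel with $\tau=1$, for every such $S$ and distribution,

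$$I_S\le CL^2\,\mathbb E\hat f_S+\rho/4 .$$

In (a), one perturbation must serve all cuts, because changing the channel changes what the relays transmit. We obtain it by coordinated weighted sampling [18]. Part (b) is a form of Maurey's sampling argument [19].

*Proof of (a):* Discard transmitters heard by no node. Rescale the others so that $\max_jg_{ij}=1$. This preserves $K_j$, $T_j$, $\Gamma$ and the shares, and gives $p_i\le T^*$.

Treat the noise as transmitter $0$, with $p_0=g_{0j}=1$ and $A_0=I/\tau$. For $i\ne0$ with $p_i>0$, let $A_i=X_iX_i^*/\|X_i\|^2$. Then

$$K_j=\tau T_j\bar A_j,\qquad\bar A_j=\sum_{i\in\mathcal N\cup\{0\}}\sigma_{ij}A_i .$$

Set $\zeta=\varepsilon/(3\tau)$, $\nu=\lceil C_1L/\zeta^2\rceil$ and $\eta=e^{-3L}/\nu$, where $C_1$ is a large constant. Round each $A_i$, $i\ne0$, to a member $\tilde A_i$ of a fixed $\eta$-net of rank-one projectors. The net can be chosen of size $e^{O(\tau L)}$. Let $\tilde A_0=A_0$.

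Draw independent unit-rate Poisson processes $\Pi_i$ on $(0,\infty)$, for $i\in\mathcal N\cup\{0\}$. A point $u\in\Pi_i$ has *mark* $p_i/u$ and *strength* $g_{ij}p_i/u$ at $j$. Round each positive mark down to an integer power of $e^\eta$. For receiver $j$, select the $\nu$ points of largest rounded strength, and let $M_j$ be the smallest of these strengths. Define

$$K_j'=\tau M_j\sum_{\text{selected points}}\tilde A_i,$$

where $i$ is the owner of the point.

At $j$, the reciprocals of the unrounded strengths form a Poisson process of rate $T_j$. The owners of its points are independent with distribution $(\sigma_{ij})_i$. Thus the $k$th largest strength is $T_j/\gamma_k$, where $\gamma_k$ is a sum of $k$ unit exponentials. Let $\Omega$ be the event that no $\Pi_i$ has a point below $e^{-3L}$ and that, at every $j$:

1. $|\nu/\gamma_\nu-1|\le\zeta/2$;
2. the average of $A_i$ over the $\nu$ strongest points is within $\zeta/2$ of $\bar A_j$;
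3. $\gamma_{\nu+1}>e^\eta\gamma_\nu$.

At a given $j$, each condition fails with probability at most $e^{-3L}$. For the first, use the Chernoff bound. For the second, use the bounded differences inequality in Frobenius norm: the expected deviation is at most $\nu^{-1/2}$, and one sample changes it by at most $2/\nu$. For the third, $(\gamma_\nu/\gamma_{\nu+1})^\nu$ is uniform on $(0,1)$, so the probability is at most $\nu\eta$. Therefore

$$\Pr(\Omega^c\mid X)\le\delta\triangleq5ne^{-3L}\le\rho/100 .$$

Our channel draws the processes conditionally on $\Omega$ and uses the covariances $K_j'$. By condition 3, rounding does not change the selected points. Hence $\nu M_j/T_j$ is within $\zeta$ of $1$, and the average selected $\tilde A_i$ is within $\zeta$ of $\bar A_j$. So $\|K_j'-K_j\|\le3\zeta\tau T_j$, which is (1).

Now fix $S$. Let $\Psi$ list the owner, the matrix $\tilde A_i$ and the exponent of the rounded mark for every point

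$$u\in\Pi_i,\quad i\in S,\quad u\le2\nu\max_{j\notin S}\sigma_{ij}.$$

A point selected by $j$ has strength at least $T_j/(2\nu)$, so $u\le2\nu\sigma_{ij}$. Consequently, $(K_j')_{j\notin S}$ is determined by $\Psi$, $X_{S^c}$ and $\Pi'=(\Pi_i)_{i\in S^c\cup\{0\}}$. It follows that

$$\tau I_S\le I(X;\Pi')+H(\Psi).$$

Given $X$, the law of $\Pi'$ has density at most $1/(1-\delta)$ with respect to the unconditioned Poisson law. Thus $I(X;\Pi')\le2\delta$.

Finally, $\mathbb E[\,|\Psi|\mid X]\le4\nu f_S\le4\nu n$. Before rounding, listed marks lie between $1/(2\nu)$ and $e^{3L}T^*$, so their exponents have magnitude at most $e^{O(L)}U$. Lemma 1 gives $H(\Psi)\le C\tau L\nu\,\mathbb Ef_S+\rho/8$, proving (a).

*Proof of (b):* Fix $S$ and let $a_i=(\sum_{j\notin S}\sigma_{ij}^2)^{1/2}$. Only nodes $i\in S$ with $a_i>0$ affect $S^c$. Rescale every node of $S$ that is heard in $S^c$ so that $\max_{j\notin S}g_{ij}=1$. Then $p_i/T^*\le a_i\le\sqrt n\,p_i$.

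Put $\nu=8\ln(2n)$. Let $w_i$ be the power of two in $(p_i/(2\nu a_i),\,p_i/(\nu a_i)]$, so that $1/(2\nu\sqrt n)<w_i\le T^*$. Draw independent Poisson variables $k_i$ with means $p_i/w_i$. For $j\notin S$, let $V_j$ be $T_j$ with each such $p_i$ replaced by $k_iw_i$. The ratio $\xi_j=V_j/T_j$ has mean $1$ and variance

$$v_j\le\sum_i\frac{\sigma_{ij}^2}{\nu a_i}.$$

In particular, $v_j\le1/\nu$ and $\sum_{j\notin S}v_j\le\hat f_S/\nu$.

The Poisson Laplace transform gives $\mathbb Ee^{-t(\xi_j-1)}\le e^{t^2v_j/2}$ for $t\ge0$. Hence $\Pr(\xi_j<1/2)\le e^{-\nu/8}=1/(2n)$. Given $X$, condition the draw on all $\xi_j\ge1/2$. This at most doubles nonnegative expectations.

Let $\Psi$ contain $k_i$ copies of $(i,\log_2w_i)$. Its expected length given $X$ is at most $4\nu\hat f_S$. Together with $X_{S^c}$, it determines the $V_j$. Therefore

$$I_S\le H(\Psi)+\sum_{j\notin S}\mathbb E\,D_{\rm KL}\big(\mathcal{CN}(0,T_j)\,\|\,\mathcal{CN}(0,V_j)\big).$$

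The divergence equals $1/\xi_j-1+\ln\xi_j$, which is at most $2(\xi_j-1)^2$. So the sum is at most $4\,\mathbb E\hat f_S/\nu$, and Lemma 1 completes the proof. ∎

## IV. Approximately Optimal Multicast Schemes

We now turn the bounds of Section III into transmission schemes. The first step converts small power shares into links that satisfy (2).

### A. Random Power Control

Given a random power vector $\boldsymbol p$ and an integer $\Lambda\ge1$, choose $\ell$ uniformly from $\{1,\dots,\Lambda\}$. Each node independently uses $q_i=2^\ell p_i$ with probability $2^{-\ell}$ and is otherwise silent. This is a power-preserving version of the Decay protocol [20].

*Lemma 2:* The resulting schedule satisfies $\mathbb E\boldsymbol q=\mathbb E\boldsymbol p$ and, for every $S$,

$$z(S)\ge\frac{\mathbb Ef_S-16n2^{-\Lambda}}{32\Lambda}.$$

*Proof:* The first claim is immediate. Fix $\boldsymbol p$ and a pair $i\ne j$ with $\sigma_{ij}\ge16\cdot2^{-\Lambda}$. Some admissible $\ell$ has $8/\sigma_{ij}\le2^\ell<16/\sigma_{ij}$. If this $\ell$ is chosen and $i$ transmits, then $g_{ij}q_i\ge8T_j$.

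The interference plus noise at $j$ has conditional mean at most $T_j$, so it is at most $2T_j$ with probability at least $1/2$. Thus $j$ captures $i$ with probability at least $\sigma_{ij}/(32\Lambda)$. Apply this to the best $j\notin S$ for each $i\in S$, and sum. ∎

### B. Optimality of Layering

We next realize a schedule on the physical channel. By Carathéodory's theorem, finitely many power vectors reproduce its mean powers and hyperarc probabilities. In blocks assigned to $\boldsymbol q$, node $i$ sends symbols from $\{0,\sqrt{q_i}\}$.

Suppose $j$ captures $i$, and write $x=g_{ij}q_i$. Then $T_j\le5x/4$. By (1), a received sample has variance at most $13x/32$ when $i$ is off, and at least $27x/32$ when $i$ is on. Its energy exceeds $x/2$ with probability below $0.3$ in the first case and above $0.55$ in the second. These bounds hold conditionally on all earlier blocks and on the other inputs.

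Repeat each symbol in a constant number of distinct blocks. By Azuma's inequality, counting threshold crossings reduces the conditional error probability to $1/20$. For each position in the block, use a binary code of positive rate that corrects a fraction $1/10$ of errors. All capturing nodes then decode with vanishing error. Thus every hyperarc is realized at an absolute constant $c_0$ times its scheduled rate, on every perturbation.

*Theorem 2:* Let the gains and $\boldsymbol P$ be arbitrary.

(a) For one session, every rate below $c_0\Phi(\boldsymbol P)$ is robustly achievable.

(b) Suppose rates $(r_m)$ are robustly achievable. Define $L$ by (5) with $\rho=\min\{1,\min_mr_m\}$. Then some schedule with $\mathbb E\boldsymbol q\le\boldsymbol P$ satisfies

$$z(S)\ge r(S)/F\ \text{ for all }S,\qquad F=C\tau^2\varepsilon^{-2}L^3 .$$

In particular, a robustly achievable multicast rate satisfies $r\le F\,\Phi(\boldsymbol P)$.

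(c) For rates achievable on the unperturbed channel with $\tau=1$, the conclusions of (b) hold with $F=C\sqrt n\,L^3$.

*Proof:* Part (a) follows by network coding [1] over the realized hyperarcs.

For (b), apply (4) on the perturbation of Theorem 1(a), and write $F_0=C\tau^2\varepsilon^{-2}L^2$. Every positive $r(S)$ is at least $\rho$, so $\mathbb Ef_S\ge r(S)/(2F_0)$. Apply Lemma 2 with $\Lambda=\lceil\log_2(64nF_0/\rho)\rceil=O(L)$. This gives $z(S)\ge r(S)/(128F_0\Lambda)$.

For (c), use Theorem 1(b) and $\hat f_S\le\sqrt n\,f_S$. ∎

Note that $F$ depends on the gains only through $\ln\ln(e\Gamma)$, and that no node spends more average power than the original code was allowed.

### C. Multiple Sessions

When $g_{ij}=g_{ji}$, the cut conditions also control coding across sessions. We combine reciprocity with a flow-cut theorem, as in [9].

*Theorem 3:* Suppose $g_{ij}=g_{ji}$ and each session has at most $k$ receivers. If $(r_m)$ is robustly achievable with total power $P$, then the rates $r_m/(CkF\ln n)$ are robustly achievable with total power $P$ by routing over point-to-point links satisfying (2). Here $F$ is as in Theorem 2(b).

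*Proof:* Take the schedule of Theorem 2(b). Regard each hyperarc $e=(i,J)$ as an undirected hyperedge $\{i\}\cup J$ with capacity $z_e=\Pr\{J_i=J\}$. Replace session $m$ by unicasts of demand $r_m/k$ to its receivers. The hyperedges split by $S$ have total capacity $z(S)+z(S^c)$. This is at least $1/F$ times the demand separated by $S$.

Give the hyperedges any lengths $\ell_e\ge0$, and consider the induced shortest-path distance. We use the line version of Bourgain's theorem [21]: for any $n$-point pseudometric and nonnegative weights on pairs, some 1-Lipschitz real function retains a fraction $c/\ln n$ of the weighted sum of distances. Infinite distances carry no demand and may be truncated.

Take the demands as weights, and integrate the cut inequality over the level sets of this function. Hyperedge $e$ is split over an interval of length at most $\ell_e$. Hence

$$\sum_ez_e\ell_e\ge\frac{c}{F\ln n}\sum\text{demand}\times\text{distance}.$$

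By linear programming duality, a fraction $c/(F\ln n)$ of all demands can be routed concurrently.

Send the flow through $e$ by way of its transmitter $i$. The links out of $i$ carry at most $z_e$ of this flow in total, and so do the links into $i$. The original schedule serves the outgoing links: each $i$ addresses at most one member $u_i\in J_i$, chosen with the required probabilities.

For the incoming links, choose addressees in the same way and reverse all chosen links, using uplink-downlink duality [22] as follows. The $u_i$ are distinct by (2). Index a matrix $M$ by the chosen links, with $M_{ii}=g_{iu_i}/4$ and $M_{il}=-g_{lu_i}$ for $l\ne i$. Then $M\boldsymbol q\ge\mathbf 1$ with $\boldsymbol q>0$. Since the off-diagonal entries are nonpositive, $M^{-1}$ exists and is nonnegative.

Give node $u_i$ the power $q_i'$, where $\boldsymbol q'=(M^{\mathsf T})^{-1}\mathbf 1$. By symmetry, every reversed link satisfies (2). Also $\mathbf 1^{\mathsf T}\boldsymbol q'=\mathbf 1^{\mathsf T}M^{-1}\mathbf 1\le\mathbf 1^{\mathsf T}\boldsymbol q$. Use each direction half of the time. ∎

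### D. Computing the Minimum Cost

Problem (3) still ranges over all schedules. For one session and symmetric gains, we show that interference changes its value only by logarithmic factors.

Let $d_{ij}=1/g_{ij}$ for $i\ne j$. For each finite value $d$ among the $d_{ij}$ of node $i$, let hyperarc $(i,d)$ reach $\{j\ne i:d_{ij}\le d\}$. The interference-free energy of [2], [3] is

$$E_0=\min\Big\{\sum_{i,d}d\,y_{i,d}:\ y\ge0,\ \sum_{(i,d)\text{ leaving }S}y_{i,d}\ge1\text{ for all multicast cuts }S\Big\}.$$

Written with one flow per receiver, this is a linear program of polynomial size. Assume it is feasible. Let $B=2+\log_2(d_{\max}/d_{\min})$, where the extremes are over the finite $d_{ij}$.

Our construction adds nodes to an ordered list. A node is *fed at level $\beta$* if the expected sum of its shares from earlier nodes is at least $\beta$. The cost of a path is the sum of its $d_{ij}$. The next lemma uses nested random sampling, in the spirit of [23].

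*Lemma 3:* Suppose $g_{ij}=g_{ji}$. Take at most $n$ least-cost paths, each starting at a listed node, with total cost at most $E$. Their unlisted nodes can be appended so that one random power vector, of total power at most $E$, feeds each of them at level $c/(B\ln^3n)$.

*Proof:* Give each hop a power equal to its cost. Let $x_\pi(v)$ be the power received at $v$ from all hops of path $\pi$, and let $\bar x_\pi(v)=\min\{1,x_\pi(v)\}$.

Assign independent ranks to the paths, with $\Pr(\text{rank}\ge t)=2^{-t}$ for $t\ge0$. Given the paths of rank at least $t$, each has higher rank with probability $1/2$. If their $\bar x_\pi(v)$ total more than $b\ge4$, the Chernoff bound shows that the higher ones total less than $1$ with probability at most $e^{-b/16}$. With $b=C\ln n$, we can therefore fix ranks, all $O(\ln n)$, such that for all $v$ and $t$,

$$\sum_{\text{rank}>t}x_\pi(v)<1\quad\Longrightarrow\quad\sum_{\text{rank}=t}\bar x_\pi(v)\le b. \tag{6}$$

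Process the ranks in decreasing order. At rank $t$, first append the unlisted nodes of rank-$t$ paths for which the premise of (6) fails. Running all paths of higher rank feeds them at level $1/2$. Then append the remaining nodes path by path, in path order.

To feed the latter nodes, divide the hops into $2B$ classes. A class specifies a cost range $[2^a,2^{a+1})$ and the parity of the hop's position among the hops of its path in that range. Choose a class uniformly. Activate each rank-$t$ path independently with probability $1/(2b)$, and run its hops of that class.

Suppose the hop of $\pi$ into such a node $v$ is running. Consider the $l$th other running hop of $\pi$ on either side. Its transmitter $i$ is at distance at least $(2l-1)2^a$ from $v$ along $\pi$. Least cost and symmetry give $d_{iv}\ge(2l-1)2^a$. The interference from $\pi$ is thus at most

$$2\sum_{l\le n}\frac{2}{2l-1}\le4(1+\ln n).$$

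By (6) and Markov's inequality, with probability at least $1/2$ the other active paths have total $\bar x$ below $1$, and hence total $x$ below $1$. The desired hop delivers power $1$. So the predecessor of $v$ has expected share at least $c/(B\ln^2n)$.

Mix the two constructions uniformly over the $O(\ln n)$ ranks. ∎

*Theorem 4:* For one session with $g_{ij}=g_{ji}$ and every total power $P$,

$$\frac{\min\{1,P/E_0\}}{CB\ln^7(nB)}\le\Phi(P)\le\min\{1,P/E_0\}.$$

*Proof:* The cut $\{s\}$ gives $\Phi\le1$. By (2), $q_i\ge\max_{j\in J_i}d_{ij}$. A schedule of rate $r$ therefore yields a feasible $y$ of cost at most $P/r$. This proves the upper bound.

For the lower bound, we first pass to a tree through the node-weighted Steiner reduction used for symmetric energy problems [24]. Keep the nodes with weight zero. For each hyperarc $(i,d)$, add a vertex of weight $d$, adjacent to $i$ and to all nodes it reaches.

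The Steiner cut relaxation requires fractional mass at least $1$ on the outside neighbors of every vertex set that separates terminals. An optimal $y$, with mass $1$ on each original node, is feasible. Indeed, if no original node is an outside neighbor, then every hyperarc split by the set is one. The relaxation has integrality gap $O(\ln n)$ [25], so some Steiner tree has weight $O(E_0\ln n)$.

By symmetry, vertex $(i,d)$ can be traversed by giving power $d$ to the entering node and to $i$. We obtain a directed tree from $s$ that contains $\mathcal W$, with node powers that cover the costs to all children and total $E=O(E_0\ln n)$.

Decompose this tree into heavy paths, each continuing through the child with the largest subtree. These paths form $O(\ln n)$ generations. Their total cost is at most $E$, since each node has at most one heavy child. Start the list with $s$, and process each generation in two steps.

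1. Append its unlisted path heads. Their parents are listed, so running the tree powers of the previously listed nodes feeds them at level $1/2$.
2. Write each of its paths as $v_0,v_1,\dots$. For $a=\lfloor\log_2n\rfloor,\dots,0$, join $v_{t-2^a}$ to $v_t$ by a least-cost path, for every odd multiple $t$ of $2^a$. For each $a$, these paths start at listed nodes and cost at most $E$ in total. Apply Lemma 3 to them.

Mixing the $O(\ln^2n)$ resulting power distributions feeds every listed node except $s$ at level $\beta=c/(B\ln^5n)$. For a multicast cut $S$, the first listed node outside $S$ shows that $\mathbb Ef_S\ge\beta$. Lemma 2 gives a schedule of rate $c\beta/\ln(nB)$ and power at most $E$. Run it for a fraction $\min\{1,P/E\}$ of the time. ∎

For fixed $\tau$ and $\varepsilon$, Theorems 2 and 4 show that the robust multicast capacity of every symmetric network is $\min\{1,P/E_0\}$ up to polylogarithmic factors.

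### E. Cooperative Reception in the Exact Model

We now take $\tau=1$ and remove the perturbation. Set $\theta=1/2$ for the model of Section II. Set $\theta=1$ for the variant in which each receiver is told its incoming $h_{ij}$.

Suppose one node sends an on-off symbol, the others are silent, and $k$ *helpers* each have signal-to-noise ratio at least $k^{-\theta}$ when it is on. For $\theta=1/2$, helper $j$ records whether $|Y_j|^2>1$. For $\theta=1$, it records whether $\operatorname{Re}(\bar h_{ij}Y_j)>0$. In both cases, switching on raises the probability of a positive record by at least $c/\sqrt k$. The records are conditionally independent. By Chebyshev's inequality, their total over a constant number of repetitions identifies the symbol with error at most $1/10$. The count thus provides a binary channel of constant capacity.

This shows that Theorem 2(c) is tight up to logarithmic factors. Let the source have gain $1$ to and from all other nodes, and let those nodes have mutual gains $n^2$. Each helper forwards its records to a single receiver. One nat then takes energy $O(n^{-1/2})$ and $O(n)$ symbols. At total power $P=n^{-2}$, the rate $c\sqrt nP$ is achievable, whereas $\Phi(P)\le P/4$.

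In the plane, this gain can be built into the link costs. Place the nodes arbitrarily in $[0,\Delta)^2$, where $\Delta=2^D$, at mutual distances at least $2$. Assume $g_{ii}=0$ and

$$\kappa^{-1}\operatorname{dist}(i,j)^{-\alpha}\le g_{ij}\le\kappa\operatorname{dist}(i,j)^{-\alpha}.$$

Constants may now depend on $\alpha$ and $\kappa$. For a dyadic square $Q$ with side $\ell_Q\ge1$ and $n_Q\ge1$ nodes, put

$$w(Q)=\ell_Q^\alpha/n_Q^\theta .$$

Form a directed wireline network on these squares, identifying each unit square with its node. Each square $Q$ has an arc from its parent, and an arc from every node within distance $4\ell_Q$. All arcs into $Q$ cost $w(Q)$ per unit rate. Let $E_\theta$ be the minimum cost of unit-rate coded multicast in this network. It is again the value of a linear program.

*Theorem 5:* In this planar model, let $\alpha\ge2+2\theta$ and $0<P\le1$. The multicast capacity $R(P)$ at total power $P$ satisfies

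$$\frac{P}{CD^3E_\theta}\le R(P)\le\frac{CD\chi P}{E_\theta},$$

where $\chi=\ln^2(\Delta/P)$ for $\theta=1/2$, and $\chi=1$ for $\theta=1$.

*Proof of the lower bound:* The *leader* of a square is the node reached by repeatedly entering a most populous child. We claim that any node within distance $4\ell_Q$ of $Q$ can reach its leader with energy at most $A\,w(Q)$ per nat, where $A=O(D^3)$.

Choose an integer $t_0\ge1$ with $4^{t_0}$ a sufficiently large multiple of $D^3$, and use induction on $\ell_Q$. If $\ell_Q\le2^{t_0}$, direct transmission costs $C\ell_Q^\alpha\le C4^{t_0}w(Q)$.

Otherwise, let $Q_0$ be the square $t_0$ levels down toward the leader. Then $n_{Q_0}\ge4^{-t_0}n_Q$, and $w(Q_0)\le4^{-t_0}w(Q)$ because $\alpha-2\theta\ge2$. Call a square $t\ge1$ levels below $Q_0$ *light* if it has fewer than $4^{-t}n_{Q_0}/(2D)$ nodes. The nodes of $Q_0$ in no light square number at least $n_{Q_0}/2$. Use them as helpers. The sender spends $C4^{t_0}w(Q)$ per binary symbol, and simulates its own record if it is a helper.

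Add the records up the quadtree of $Q_0$, from leader to leader. Only squares that are not light take part. Each receives at most four counts of $O(D)$ nats. The values $w$ of the participating squares at depth $t$ sum to at most

$$4^t\,2^{-\alpha t}(2D4^t)^\theta w(Q_0)\le2D\,w(Q_0).$$

By induction, and with long block codes at every step, the energy per nat is at most

$$C\big(4^{t_0}+AD^34^{-t_0}\big)w(Q).$$

This is at most $A\,w(Q)$ for a suitable $A=O(4^{t_0})$, proving the claim.

Host each square at its leader, and run an optimal network code with one transmitter active at a time. Charge every symbol its full on-energy, which can be taken to be at least $1$. A multicast nat then takes at most $AE_\theta$ energy and at most $AE_\theta$ symbols. Since $P\le1$, the rate $P/(AE_\theta)$ is achievable.

*Proof of the upper bound:* The cut-set theorem supplies powers with $\sum_iP_i\le P$ such that every multicast cut satisfies

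$$R(P)\le C\chi\sum_{i\in S}P_i\,\big\|(g_{ij})_{j\notin S}\big\|_{1/\theta}. \tag{7}$$

For $\theta=1$, this follows by bounding mutual information by the received signal energy $\sum_{i\in S,\,j\notin S}g_{ij}P_i$. For $\theta=1/2$, use Theorem 1(b) with $\rho=\min\{1,R(P)\}$ and $\sigma_{ij}\le g_{ij}p_i$. Here $L=O(\ln(\Delta/P))$, by the lower bound, $n\le\Delta^2$ and $E_\theta\le2n\Delta^\alpha$.

Fix $i$. For each $j\ne i$, take the largest dyadic square $Q\ni j$ with $\operatorname{dist}(i,Q)\ge\ell_Q/2$. The unit square of $j$ qualifies, so $Q$ exists. Maximality gives $\operatorname{dist}(i,Q)\le4\ell_Q$. There are thus $O(D)$ such squares for $i$, and each has an arc from $i$.

For each such $Q$, consider the tree formed by that arc and the parent-child arcs inside $Q$. To the arc of this tree entering $Q'$, add capacity $P_i\ell_Q^{-\alpha}n_{Q'}^\theta$. This costs at most $P_i\sum_t4^t2^{-\alpha t}\le2P_i$. The total cost over all $i$ and $Q$ is $O(DP)$.

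Take a multicast cut of the wireline network, and let $S$ be the nodes on its source side. For $i\in S$, the tree path to each node of $Q\setminus S$ leaves the source side at some arc. The squares entered by these arcs cover those nodes. Since $x^\theta$ is subadditive, the tree contributes at least $P_i\ell_Q^{-\alpha}|Q\setminus S|^\theta$ to the cut, where $|\cdot|$ counts nodes.

All $j\in Q$ have $g_{ij}\le C\ell_Q^{-\alpha}$. By the triangle inequality and (7), the cut therefore has capacity at least $cR(P)/\chi$. Hence $E_\theta R(P)\le CD\chi P$. ∎

For $\theta=1$, the upper bound holds for all $P$. Thus, for $\alpha\ge4$ and every placement, the minimum multicast energy per nat lies between $E_1/(CD)$ and $CD^3E_1$.

## V. Conclusion

For noncoherent fading with fixed coherence time and fixed model tolerance, power control, scheduling and network coding are within polylogarithmic factors of the best multicast code on every gain matrix. With symmetric gains and total power cost, the interference-free linear program approximates the whole rate-cost tradeoff. In the exact model with $\tau=1$, layering can lose a factor of order $\sqrt n$. In planar networks with $\alpha\ge3$, cooperative reception recovers this loss at low power, up to polylogarithmic factors.

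Our schedules are constructed centrally, and we have not optimized the dependence on $\tau$, $\varepsilon$ or the logarithms. The exact planar problem for $2<\alpha<3$ is not settled here.
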